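# The polynomial-time learning rate of vector-valued ranking from noisy comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract:** Each of $n$ items has a hidden label in $[0,1)^d$, with $d$ fixed, and one item is ranked over another if its label is at least as large in every coordinate. The labels are i.i.d. We observe only randomly sampled pairwise comparisons, corrupted by symmetric noise of known level. Let $L$ be the effective number of comparisons per item, and ignore powers of $\log n$. For sufficiently noisy answers, the minimax fraction of misranked pairs is $1/L$ in every dimension. We give a polynomial-time scheme that alternates least squares with transitivity tests. Its rate is $1/L$ if the label density is bounded above and below, and $L^{-(d+1)/(2d-1)}$ if $d\ge2$ and the density is only bounded above.

For density bounds of at least $2^d$ and sufficiently noisy answers, the last exponent is optimal in two senses. When the comparisons are slightly sparse, no estimator of polylogarithmic degree improves it. When $d\ge3$ and the sampling rate and noise level are constant, the planted clique conjecture implies that no polynomial-time algorithm improves it on a larger class of laws, on which our upper bound still holds. In these senses, a gap between statistical and computational rates opens at $d=3$.

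**Key Words:** Vector ranking, noisy sorting, least square loss, learning rate, statistical–computational gap

## 1 Introduction

The aim of ranking is to learn an order on a set of objects. When the objects carry real labels the order is total, and one usually learns a score by minimizing a pairwise loss (see e.g. [1]). Liu, Sheng and Ye [13] extended this setting to labels in $R^d$. There an object is ranked over another if its label dominates in all coordinates, and two objects may be incomparable. They bound the excess least square risk of a kernel scheme that observes the labels.

That risk is a substitute for the quantity of interest, which is the fraction of wrongly ranked pairs. We study this fraction directly, in the model where only the order is observed, partially and with noise. We ask how many comparisons are needed to learn a vector ranking, and how many are needed in polynomial time.

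For $d=1$ this is the noisy sorting problem of Braverman and Mossel [2]. Mao, Weed and Rigollet [15] found its minimax rate and, for homogeneous noise, nearly attained it with an efficient multistage algorithm. Computational questions in related permutation models are surveyed in [5].

We know of no corresponding result for $d\ge2$. The algorithms of [6] sort partial orders with exact, adaptively chosen comparisons. Those of [8] find maximal vectors with repeatable noisy comparisons of single coordinates. In [16] the observations are already indexed by a product grid. In our problem the coordinates are hidden, and an answer "incomparable" does not say which coordinate is responsible. Even without noise, deciding whether a partial order comes from vectors in $R^3$ is NP-complete [21].

### 1.1 Vector-valued ranking from comparisons

Let $n\ge3$, and let $y_1,\dots,y_n$ be drawn independently from an unknown law $\rho$ on $[0,1)^d$ without atoms. For $i\neq j$ put
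$$M_{ij}=1[\,y_i^k\ge y_j^k\ \text{for all }k=1,\dots,d\,].$$
If $M_{ij}=1$ we say that $i$ is *over* $j$ and $j$ is *under* $i$. Each pair $\{i,j\}$ is in one of three relations: $i$ over $j$, $j$ over $i$, or incomparable.

Independently for each pair, a comparison is made with probability $p$. With probability $\lambda$ its answer is the true relation, and otherwise it is uniform among the three relations. The numbers $p,\lambda\in(0,1]$ are known. Put
$$\nu=\frac1{p\lambda^2},\qquad L=np\lambda^2 ,$$
and assume $L\ge1$. The risk of an estimate $A\in R^{n\times n}$ is
$$\mathcal R(A)=\frac1{n^2}\sum_{i\ne j}(A_{ij}-M_{ij})^2 .$$
For a $0$–$1$ matrix, the sum counts the misranked ordered pairs. The data give the unbiased estimates
$$Z_{ij}=\frac{1[\text{the answer is }i\text{ over }j]-\frac{1-\lambda}3\,1[\{i,j\}\text{ is compared}]}{p\lambda}. \tag{1}$$
Given the labels, $EZ_{ij}=M_{ij}$, $EZ_{ij}^2\le\nu$ and $|Z_{ij}|\le\nu$.

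We now define the scheme. Let $T=\lceil\log_2n\rceil$. By Lemma 2.1, the data can be converted into $2T$ data sets that are independent given the labels, with parameters $p'=p/(2T)$ and $\lambda'=\lambda/(6T)$. Let $Z^1,\dots,Z^{2T}$ be the corresponding matrices (1), and put $\nu'=1/(p'\lambda'^2)=72T^3\nu$. The hypothesis space is the max-norm ball
$$\mathcal H=\Big\{(\langle f_i,g_j\rangle)_{i,j}:\ f_i,g_j\in\ell_2,\ \ \|f_i\|^2,\|g_j\|^2\le(T+1)^d\Big\}.$$
For a set $U$ of ordered pairs, let $U(i)$ consist of the pairs in $U$ that contain $i$. For a $0$–$1$ matrix $A$ put
$$I_A(i,j)=\sum_{l\ne i,j}A_{il}A_{lj},\qquad J_A(i,j)=\sum_{l\ne i,j}\big[A_{jl}(1-A_{il})+A_{li}(1-A_{lj})\big].$$
By transitivity, $I_M(i,j)>0$ forces $M_{ij}=1$, and $J_M(i,j)>0$ forces $M_{ij}=0$.

**The scheme.** Let $U_1$ consist of all $(i,j)$ with $i\neq j$. For $t=1,\dots,T$ do the following.

1. *Fit.* Find $B\in\mathcal H$ that minimizes $\sum_{e\in U_t}(Z^{2t-1}_e-B_e)^2$ up to an additive error $1$. For $e\in U_t$ set $A_e=1[B_e\ge1/2]$.

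2. *Validate.* For each $i$ set
$$\hat e_i=\sum_{e\in U_t(i)}\big(A_e+(1-2A_e)Z^{2t}_e\big),\qquad \beta_i=14\Big(\sqrt{\nu'|U_t(i)|}+\nu'\Big)\log n,$$
and $\tau_i=\max(\hat e_i,0)+\beta_i$.

3. *Certify.* Compute $I_A$ and $J_A$. Then, for each $(i,j)\in U_t$, set $A_{ij}=1$ if $I_A(i,j)>\tau_i+\tau_j$. Failing that, set $A_{ij}=0$ if $J_A(i,j)>\tau_i+\tau_j$. The pairs of $U_t$ that pass neither test form $U_{t+1}$.

The output $A_z$ is the final matrix $A$. Step 1 is a semidefinite program, so the running time is polynomial in $n$. The scheme uses no information about $\rho$.

### 1.2 The learning rate

We write $a\lesssim b$ if $a\le C(\log n)^Cb$, where $C$ depends only on $d$. A *dyadic box* is a product $Q$ of half-open dyadic subintervals of $[0,1)$, and $|Q|$ is its volume. For $d\ge2$ and $\kappa\ge1$ define
$$r_d(\kappa,L)=\min\Big\{\kappa^{\frac{3(d-1)}{2d-1}}L^{-\frac{d+1}{2d-1}},\ L^{-\frac12}\Big\}.$$

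**Theorem 1.1.** The output of the scheme satisfies the following bounds.

(a) For every $\rho$, $\ E\mathcal R(A_z)\lesssim L^{-1/2}$.

(b) If $d\ge2$ and $\rho$ has density at most $\kappa$, then
$$E\mathcal R(A_z)\lesssim r_d(\kappa,L).$$
For $d\ge3$ it is enough that
$$\rho(Q)\le\kappa|Q|\quad\text{for all dyadic boxes with }|Q|\ge(\kappa L)^{-d/(2d-1)}. \tag{2}$$

(c) If $\rho$ has density between $1/\kappa$ and $\kappa$ on $[0,1)^d$, then $E\mathcal R(A_z)\lesssim1/L$, with a constant that also depends on $\kappa$.

Without a restriction on computation, the dimension does not affect the exponent.

**Theorem 1.2.** Let $\hat y\in(R^d)^n$ minimize $\sum_{i\ne j}(Z_{ij}-1[\hat y_i\ge\hat y_j])^2$, and let $\hat A_{ij}=1[\hat y_i\ge\hat y_j]$. Then $E\mathcal R(\hat A)\le80d(\log n)/L$ for every $\rho$. If $\lambda\le1/2$ and $\rho$ is uniform, every estimator has $E\mathcal R\ge c_d/L$, where $c_d>0$.

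A function of the data has *degree at most $D$* if it is a sum of functions, each depending on the outcomes of at most $D$ pairs. Here "not compared" counts as an outcome. The failure of such estimators for polylogarithmic $D$ is a standard form of evidence of hardness (see [18]).

**Theorem 1.3.** Let $d\ge2$, $\kappa\ge2^d$, $\lambda\le1/2$ and $18(D+1)^4p\lambda^2\le1$. There is a law with density at most $\kappa$ under which every estimator whose entries have degree at most $D$ satisfies
$$E\mathcal R\ge c_d\,(D+1)^{-4}\,r_d(\kappa,L).$$

Let $G(m,\frac12,\theta)$ be the graph $G(m,\frac12)$ with a clique planted on a random set that contains each vertex independently with probability $\theta$. We use the *planted clique conjecture* in the following form (see [10] for its variants). If $\eta>0$ is fixed, $m\to\infty$ and $\theta\le m^{-1/2-\eta}$, then no randomized polynomial-time test distinguishes $G(m,\frac12,\theta)$ from $G(m,\frac12)$ with both error probabilities tending to zero.

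**Theorem 1.4.** Assume the planted clique conjecture. Fix $d\ge2$, $p$, $\lambda\le1/4$ and $\varepsilon>0$.

(a) No polynomial-time algorithm has $E\mathcal R=O(n^{-1/2-\varepsilon})$ uniformly over all $\rho$.

(b) If $d\ge3$ and $\kappa\ge2^d$ is fixed, no polynomial-time algorithm has $E\mathcal R=O(n^{-\frac{d+1}{2d-1}-\varepsilon})$ uniformly over the laws satisfying (2).

We add some comments on these results.

- For a fixed density bound, the rates are $L^{-a}$ up to logarithms, with the following exponents $a$. The case $d=1$ follows from Theorem 1.1(c) by a change of variable.

  | $d$ | 1 | 2 | 3 | 4 | 5 | $\to\infty$ |
  |---|---|---|---|---|---|---|
  | minimax | 1 | 1 | 1 | 1 | 1 | 1 |
  | the scheme | 1 | 1 | 4/5 | 5/7 | 2/3 | 1/2 |

- The data are unchanged by increasing transformations of the coordinates. Hence Theorem 1.1(c) covers independent coordinates with arbitrary continuous laws, in every fixed dimension.

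- The exponent comes from $q$ mutually incomparable cubes, each of mass $\mu\approx\kappa q^{-d/(d-1)}$. Ranking their items includes clustering them, and low-degree clustering fails when $L\mu\ll q$. The comparable pairs in the cubes have mass about $q\mu^2$. Setting $L\mu=q$ gives the first term of $r_d$. Theorem 1.1(b) shows that no other arrangement forces a slower rate.

- Theorem 1.1(a) combines known tools: max-norm estimation [4, 20] and the polylogarithmic factorization of triangular matrices, used for total orders in [9]. Removing decided pairs in stages is an idea of [15]. The new ingredients are the transitivity tests with estimated thresholds and the geometric inequality of Lemma 2.6.

- The low-degree calculation adapts [14, 18, 19]. Hiding one unknown clique among known ones is the idea behind the reduction to partial colorings in [11].

- Theorem 1.3 concerns a restricted class of estimators, and we do not claim that our scheme belongs to it. Theorem 1.4(b) covers all polynomial-time algorithms, but uses the larger class (2). We have not derived it from planted clique for laws with a bounded density. The matrix $A_z$ need not be transitive, and the lower bounds allow this freedom.

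## 2 Proofs

For a set $U$ of ordered pairs define
$$\Phi(U)=\sum_{i=1}^n\sqrt{|U(i)|}.$$
This functional is monotone and subadditive under unions. We show that $\Phi(U_t)$ controls the errors of round $t$, and that these errors control $\Phi(U_{t+1})$.

The first lemma is a version of the cloning construction in [3].

**Lemma 2.1.** From the data one can generate, in polynomial time, $2T$ data sets with parameters $p',\lambda'$ that are independent given the labels.

*Proof.* Treat each pair separately. Let $\pi$ be the law of a subset $S\subset\{1,\dots,2T\}$ that contains each index independently with probability $p'$. Then $\pi(S\neq\emptyset)\le p$. If the pair was compared, choose each nonempty $S$ with probability $\pi(S)/p$. In all other cases take $S=\emptyset$. Thus $S$ has law $\pi$, and it lists the data sets in which the pair is compared.

Given $S\ne\emptyset$, let $P_r$ be the law of $|S|$ independent answers with parameter $\lambda'$ and true relation $r$. Let $\bar P$ be the average of these three laws. We have
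$$P_r\ge\Big(\frac{1-\lambda'}{1+2\lambda'}\Big)^{2T}\bar P\ge(1-6T\lambda')\bar P=(1-\lambda)\bar P .$$
So $\bar P+(P_o-\bar P)/\lambda$ is a probability law for each observed answer $o$. Draw the new answers from it. If the true relation is $r$, averaging over $o$ gives $P_r$. All the sample spaces have size polynomial in $n$. □

**Lemma 2.2.** Given the labels and the earlier rounds, the expected number of wrong entries in $U_t$ after Step 1 is $\lesssim1+\sqrt\nu\,\Phi(U_t)$.

*Proof.* Replace the $k$th coordinates by their ranks, written as binary strings of length $T$, with equal values receiving equal ranks. For two such strings,
$$1[a\ge b]=1[a=b]+\sum_{\pi}1[a\text{ begins with }\pi1]\,1[b\text{ begins with }\pi0],$$
where $\pi$ runs over all shorter strings. This is an inner product of $0$–$1$ vectors with at most $T+1$ ones each. Taking tensor products over $k$ shows that $M$, with ones on the diagonal, belongs to $\mathcal H$.

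Let $\xi=Z^{2t-1}-M$ on $U_t$ and $\xi=0$ elsewhere. Put $\|\xi\|=\max_{a,b\in\{\pm1\}^n}\sum\xi_{ij}a_ib_j$. Grothendieck's inequality (see [17]) gives $|\sum\xi_{ij}\langle f_i,g_j\rangle|\le2\|\xi\|$ for vectors of norm at most one. Comparing $B$ with $M$ in Step 1, we obtain
$$\sum_{e\in U_t}(B_e-M_e)^2\le1+2\sum_e\xi_e(B_e-M_e)\le1+8(T+1)^d\|\xi\| .$$
Each wrong entry contributes at least $1/4$ to the left side.

We bound $E\|\xi\|$ as in [7]. The part $\xi'$ of $\xi$ above the diagonal has independent centered entries of variance at most $\nu'$. Let $\epsilon_i$ be independent random signs. Symmetrization and the contraction principle [12], applied to $\|\xi'\|=\max_b\sum_i|\sum_j\xi'_{ij}b_j|$, give
$$E\|\xi'\|\le\max_b\sum_iE\Big|\sum_j\xi'_{ij}b_j\Big|+2\sum_jE\Big|\sum_i\epsilon_i\xi'_{ij}\Big|\le3\sqrt{\nu'}\,\Phi(U_t).$$
The same bound holds below the diagonal. □

Let $e_i$ be the number of wrong entries in $U_t(i)$ after Step 1. Let $G_t$ be the event that $|\hat e_i-e_i|\le\beta_i$ for all $i$ in each of the first $t$ rounds, with $G_0$ the sure event. On $G_t$ we have
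$$e_i\le\tau_i\le e_i+2\beta_i. \tag{3}$$
Call $\omega(i,j)=I_M(i,j)+J_M(i,j)$ the number of *witnesses* of $(i,j)$. At most one of its two terms is nonzero, and $\omega\le2n$.

**Lemma 2.3.** Given the labels, $P(G_T)\ge1-2n^{-3}$. On $G_t$, all entries outside $U_{t+1}$ are correct after round $t$, and
$$\omega(i,j)\le2(\tau_i+\tau_j)\qquad\text{for }(i,j)\in U_{t+1}. \tag{4}$$

*Proof.* Condition on everything before Step 2. Since $|A_e-M_e|=A_e+(1-2A_e)M_e$, the difference $\hat e_i-e_i$ is a sum of at most $|U_t(i)|$ independent centered terms, one for each partner of $i$. Each term has absolute value and variance at most $4\nu'$. By Bernstein's inequality, with probability at least $1-2n^{-5}$,
$$|\hat e_i-e_i|\le\sqrt{40\nu'|U_t(i)|\log n}+\tfrac{40}3\nu'\log n\le\beta_i .$$
A union bound proves the first claim.

Suppose that $G_t$ holds and, by induction, that the entries outside $U_t$ are correct. Every entry in the formula for $I_A(i,j)$ involves $i$ or $j$ and occurs once. The same is true of $J_A(i,j)$. By (3), these quantities differ from $I_M(i,j)$ and $J_M(i,j)$ by at most $\tau_i+\tau_j$. So each test that is passed has a true witness, and each pair that passes neither test satisfies (4). □

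We turn to the geometry of pairs with few witnesses. Put $s=d$ in case (b) of Theorem 1.1 and $s=2$ in case (c). In case (c), constants may depend on $\kappa$. In the next three lemmas assume $1\le\kappa\le L$, and set
$$N=\kappa n,\qquad K=N/\nu=\kappa L .$$
Let $v$ be the least integer power of two with
$$v\ge K^{-1}\ \text{ if }s=2,\qquad v\ge K^{-s/(2s-1)}\ \text{ if }s\ge3. \tag{5}$$
Then $n^{-2}\le v\le1$ and $Nv\ge1$.

A *shape* is a vector $w=(w_1,\dots,w_d)$ of dyadic side lengths, and $|w|=\prod_kw_k$. The dyadic boxes of shape $w$ form a grid with $1/|w|$ cells. Two cells are *neighbors* if their grid indices differ by at most $2$ in each coordinate. In particular, a cell is its own neighbor. There are $\lesssim1$ shapes with $|w|\ge v$.

Let $\sigma\ge1$. For a dyadic box with $|Q|>v$, let $S_Q(\sigma)$ be the set of items in $Q$ that are over at most $\sigma$ items of $Q$, or under at most $\sigma$ items of $Q$. For $|Q|=v$, let $S_Q(\sigma)$ consist of all items in $Q$.

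**Lemma 2.4.** If $\omega(i,j)\le\sigma$, there are neighboring cells $Q,Q'$ of a shape with $|w|\ge v$ such that $i\in S_Q(\sigma)$ and $j\in S_{Q'}(\sigma)$.

*Proof.* We first choose a shape. If $M_{ij}=1$, choose $w_k\le y_i^k-y_j^k<2w_k$ for each $k$ with a positive difference, and $w_k=v$ for the others. If $M_{ij}=0$, take one coordinate with $y_j^k>y_i^k$, choose $w_k\le y_j^k-y_i^k<2w_k$, and let the other sides be $1$.

In both cases the cells $Q\ni y_i$ and $Q'\ni y_j$ are neighbors. If $|w|\le v$, enlarge sides until the volume is $v$. The cells remain neighbors, and the claim holds by definition. So assume $|w|>v$.

If $M_{ij}=1$, all the differences are then positive. Every item of $Q'$ over $j$ is under $i$, and every item of $Q$ under $i$ is over $j$. Each of these two sets has at most $I_M(i,j)$ elements.

If $M_{ij}=0$, every item $l$ of $Q'$ under $j$ has $y_l^k>y_i^k$, so $M_{jl}(1-M_{il})=1$. Every item $l$ of $Q$ over $i$ has $y_l^k<y_j^k$, so $M_{li}(1-M_{lj})=1$. Each of these two sets has at most $J_M(i,j)$ elements. □

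**Lemma 2.5.** In cases (b) and (c), with probability at least $1-n^{-3}$, the labels satisfy
$$|S_Q(\sigma)|^s\lesssim(\sigma+Nv)\,(N|Q|)^{s-1} \tag{6}$$
for all $\sigma\ge1$ and all dyadic boxes with $|Q|\ge v$.

*Proof.* Let $n_Q$ be the number of items in $Q$. By Chernoff's inequality and a union bound, with the stated probability
$$\tfrac12n\rho(Q)-C\log n\le n_Q\le2n\rho(Q)+C\log n$$
for all dyadic boxes of volume at least $n^{-2}$. In particular, $n_Q\lesssim N|Q|$ whenever $|Q|\ge v$. Put $h=\sigma+Nv$. If $N|Q|\le h$, then (6) follows at once. So assume $N|Q|>h$, which implies $|Q|>v$.

*Case (b).* Let $g$ be the largest power of two with $g^d\le N|Q|/h$. Cut each side of $Q$ into $g$ equal parts. The resulting boxes have volume between $h/N\ge v$ and $2^dh/N$, so each holds $\lesssim h$ items. They lie on at most $dg^{d-1}$ diagonals, obtained by moving the grid index in the direction $(1,\dots,1)$.

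On a diagonal, each item is over all items of the earlier boxes. Consider the last box of the diagonal containing an item that is over at most $\sigma$ items of $Q$. The earlier boxes together hold at most $\sigma$ items, so the diagonal contains $\lesssim h$ items of this kind. The argument for "under" is symmetric. Hence $|S_Q(\sigma)|\lesssim hg^{d-1}$, which gives (6).

*Case (c).* Let $u$ be the least integer power of two with $nu/(2\kappa)>\sigma+C\log n$. Every dyadic box of volume at least $u$ holds more than $\sigma$ items, and $nu\lesssim\sigma$. If $|Q|\le2^du$, then $n_Q\lesssim\sigma$.

Otherwise, take an item that is over at most $\sigma$ items of $Q$. Almost surely it lies on no face of a dyadic box. Consider the smallest dyadic box that contains it and has the same lower corner as $Q$. Halving all its sides towards that corner gives a box lying entirely under the item. The halved box must therefore have volume less than $u$.

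Thus the item lies in a dyadic sub-box of $Q$ with the same lower corner and volume $2^du$. There are $\lesssim1$ such boxes, and each holds $\lesssim\sigma$ items. The upper corner is symmetric. So $|S_Q(\sigma)|\lesssim\sigma$ in either case. Multiplying by $|S_Q(\sigma)|\lesssim N|Q|$ gives (6). □

The next lemma determines the exponent.

**Lemma 2.6.** Assume (6). Let $\tau_i\ge1$ and $W=\sum_i\tau_i$. If all pairs in $U$ satisfy $\omega(i,j)\le2(\tau_i+\tau_j)$, then
$$\Phi(U)\lesssim\big(WN^{s-1}\big)^{\frac3{2s+2}}+N^{\frac32}\,v^{\min(\frac12,\frac3{2s})}. \tag{7}$$

*Proof.* Let $H_\sigma=\{i:8\tau_i\ge\sigma\}$, so that $|H_\sigma|\le8W/\sigma$. For $(i,j)\in U$, let $\sigma$ be the least power of two with $\sigma\ge\max(\omega(i,j),1)$. Then $\sigma\le4n$, and $i$ or $j$ belongs to $H_\sigma$. Lemma 2.4 also assigns a shape $w$ to the pair. There are $\lesssim1$ choices of $(\sigma,w)$, so it suffices to bound $\Phi(U')$ for the set $U'$ of pairs with one fixed choice.

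Let $b=\max_Q|S_Q(\sigma)|$, where $Q$ runs over the cells of shape $w$. Put $a_Q=|S_Q(\sigma)\cap H_\sigma|$, and let $a$ be the average of $a_Q$ over the cells. Then
$$a\le b,\qquad a\le8W|w|/\sigma .$$
Each pair in $U'$ joins one of the $a_Q$ items, for some $Q$, to one of at most $5^db$ items in the sets $S_{Q'}(\sigma)$ of the neighboring cells. The pairs attached to $Q$ contribute $\lesssim a_Q\sqrt b+b\sqrt{a_Q}\le2b\sqrt{a_Q}$ to $\Phi$. By concavity,
$$\Phi(U')\lesssim|w|^{-1}b\sqrt a .$$

Suppose first that $\sigma\ge Nv$. Since $a\le b$ and $s\ge2$, we have $b^2a\le(b^sa)^{3/(s+1)}$. By (6), $b^sa\lesssim WN^{s-1}|w|^s$. Therefore
$$\Phi(U')\lesssim\big(WN^{s-1}\big)^{\frac3{2s+2}}\,|w|^{\frac{s-2}{2s+2}},$$
and the last factor is at most one.

Suppose now that $\sigma<Nv$. By $a\le b$ and (6),
$$\Phi(U')\lesssim|w|^{-1}b^{3/2}\lesssim N^{\frac32}\,v^{\frac3{2s}}\,|w|^{\frac{s-3}{2s}} .$$
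Use $|w|\le1$ if $s\ge3$, and $|w|\ge v$ if $s=2$. This gives (7). □

**Proof of Theorem 1.1.** The exceptional events of Lemmas 2.3 and 2.5 add at most $3n^{-3}$ to the risk. On $G_T$, every wrong entry of $A_z$ is an entry of $U_T$ that was wrong after Step 1 of the last round. Since $\Phi\le\sqrt2\,n^{3/2}$, Lemma 2.2 gives (a).

If $\kappa>L$, then (b) follows from (a), and (c) is trivial. So let $\kappa\le L$, and fix labels satisfying (6). Let $W_t$ be the value of $\sum_i\tau_i$ in round $t$, and put $\bar W_t=E[W_t1_{G_t}]$. Both $U_t$ and $G_{t-1}$ are determined by the earlier rounds. Hence (3) and Lemma 2.2 give
$$\bar W_t\lesssim\sqrt\nu\,E[\Phi(U_t)1_{G_{t-1}}]+\nu n .$$
In particular $\bar W_1\lesssim n^2$. By (4), Lemma 2.6 and Jensen's inequality,
$$\bar W_{t+1}\lesssim\sqrt\nu\,\big(\bar W_tN^{s-1}\big)^{\frac3{2s+2}}+\sqrt\nu\,N^{\frac32}v^{\min(\frac12,\frac3{2s})}+\nu n. \tag{8}$$

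Put $W_*=\nu^2K^{3(s-1)/(2s-1)}$. Substituting $N=\nu K$ shows that
$$\sqrt\nu\,\big(W_*N^{s-1}\big)^{\frac3{2s+2}}=W_* .$$
By (5), the second term of (8) is at most $2W_*$. The third is at most $\nu^2K\le W_*$. Since $3/(2s+2)\le1/2$, the numbers $X_t=\max(1,\bar W_t/W_*)$ satisfy $X_{t+1}\le\Lambda\sqrt{X_t}$ with $1\le\Lambda\lesssim1$. As $2^T\ge n$, it follows that
$$X_T\le\Lambda^2X_1^{2/n}\lesssim1 .$$

On $G_T$ the output has at most $W_T$ wrong entries. Thus
$$E\mathcal R(A_z)\lesssim\frac{W_*}{n^2}=\kappa^{\frac{3(s-1)}{2s-1}}L^{-\frac{s+1}{2s-1}} .$$
For $s=d$ this and (a) give (b). For $s=2$ it gives (c). □

For the lower bounds, let $P_r$ now denote the law of the outcome of a pair with true relation $r$. If $r\ne r'$ and $\lambda\le1/2$, then
$$\sum_o\frac{(P_r(o)-P_{r'}(o))^2}{P_r(o)}=p\lambda^2\Big(\frac3{1+2\lambda}+\frac3{1-\lambda}\Big)\le9p\lambda^2. \tag{9}$$

**Proof of Theorem 1.2.** The minimization is over at most $n^{dn}$ matrices. A matrix $A$ with $h$ wrong entries can be chosen only if $\sum_e(Z_e-M_e)(A_e-M_e)\ge h/2$. By Bernstein's inequality, with terms grouped by unordered pairs, this has probability at most $e^{-h/(40\nu)}$. A union bound and integration give at most $40\nu(dn\log n+1)$ wrong entries in expectation. This proves the upper bound.

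For the lower bound let $h=1/(2\lceil L\rceil)$. Write $y_1^1=a+\zeta h$, where $\zeta$ is the parity of $\lfloor y_1^1/h\rfloor$. Then $\zeta$ is a fair bit independent of $a$. Reveal everything about the labels except $\zeta$.

Let $F$ be the event that $y_2^1\in(a,a+h)$ and $y_2^k\le y_1^k$ for all $k\ge2$. It has probability $2^{1-d}h$, and on $F$ we have $M_{12}=\zeta$. The bit affects only the pairs $\{1,j\}$ with $y_j^1\in[a,a+h]$. Their number $V$ satisfies $E[V|F]\le1+nh$.

By (9), the Kullback–Leibler divergence between the two laws of the data is at most $9p\lambda^2V$. By the Bretagnolle–Huber and Jensen inequalities, any guess of $\zeta$ fails, given $F$, with probability at least
$$\tfrac14\exp\big(-9p\lambda^2(1+nh)\big)\ge\tfrac14e^{-7}.$$
Rounding $A_{12}$ gives $E(A_{12}-M_{12})^2\ge c_d/L$. The same argument applies to every pair. □

Theorems 1.3 and 1.4 use the following arrangement of cubes.

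**Lemma 2.7.** Let $d\ge2$, $\kappa\ge2^d$ and $L'\ge36$. There are an even number $q\ge8$ of disjoint dyadic cubes in $[0,\frac12)^d$, of common side $\delta\le q^{-1/(d-1)}$, such that points of different cubes are incomparable. With $\mu=\min(\kappa\delta^d/d,\,1/q)$, they satisfy
$$q\ge q_0:=\min\big\{(\kappa L')^{\frac{d-1}{2d-1}},\sqrt{L'}\big\},\qquad c_d\,q\le L'\mu\le q,\qquad q\mu^2\ge c_d\,r_d(\kappa,L'). \tag{10}$$

*Proof.* Let $g$ be the least power of two with $g^{d-1}\ge q_0$. Put $q=g^{d-1}$ and $\delta=2^{-d}/g$. Since $q_0>5$, we have $8\le q\le2^{d-1}q_0$. Take the cubes $\delta(a+[0,1)^d)$ with
$$a_1,\dots,a_{d-1}\in\{0,\dots,g-1\},\qquad a_d=(d-1)(g-1)-\sum_{k<d}a_k .$$
They lie in $[0,\frac12)^d$ because $d\le2^{d-1}$. Two distinct index vectors have the same sum, so each exceeds the other in some coordinate. This gives incomparability.

Up to factors depending on $d$, the ratio $L'\mu/q$ equals
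$$\min\big\{\kappa L'q^{-\frac{2d-1}{d-1}},\ L'q^{-2}\big\},$$
and it does not exceed this expression. The expression is decreasing in $q$ and equals one at $q_0$. This proves the middle part of (10). The last part follows from $q_0^3/L'^2=r_d(\kappa,L')$. □

Let $\rho_1$ put mass $\mu$ uniformly on each cube and the remaining mass uniformly on $[\frac12,1)^d$. Its density is at most $\kappa$. Call the items in the cubes *special*. A special item has a cube index $z_i$ and an independent relative position $u_i\in[0,1)^d$. Two special items have the relation of $u_i$ to $u_j$ if $z_i=z_j$, and are incomparable otherwise. Every other item is over all special items.

**Lemma 2.8.** Let $z_1,\dots,z_{m+2}$ be independent and uniform on $\{1,\dots,q\}$, and put $x_{ij}=1[z_i=z_j]$. Given $z$, let the outcomes $O_e$ of the unordered pairs be independent with laws $P_e^{x_e}$. Suppose that $P_e^0$ and $P_e^1$ have a common finite support and
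$$\sum_o\frac{(P_e^1(o)-P_e^0(o))^2}{P_e^a(o)}\le\chi,\qquad a=0,1 .$$
Put $\chi'=(D+1)^4\chi$. If $\chi'\le1/2$ and $m\chi'\le q^2/2$, then every $f$ of degree at most $D$ satisfies
$$E(f-x_{12})^2\ge q^{-1}-3q^{-2}.$$

*Proof.* For a set $\alpha$ of pairs, let $c_\alpha$ be the joint cumulant of $x_{12}$ and the variables $x_e$, $e\in\alpha$. Write $x^\alpha=\prod_{e\in\alpha}x_e$. The moment–cumulant formula gives
$$E[x_{12}x^\gamma]=\sum_{\alpha\subset\gamma}c_\alpha Ex^{\gamma\setminus\alpha}. \tag{11}$$
Define
$$\psi_e=\frac{P_e^1(O_e)-P_e^0(O_e)}{P_e^{x_e}(O_e)},\qquad \Psi=\sum_{|\alpha|\le D}c_\alpha\prod_{e\in\alpha}\psi_e .$$
The mean of $f$ under $\bigotimes_eP_e^{x_e}$ is a multilinear polynomial $F(x)$ of degree at most $D$, and $E[f\prod_{e\in\alpha}\psi_e\,|\,z]=\partial_\alpha F(x)$. Applying (11) to each monomial of $F$ gives $E[f\Psi]=E[fx_{12}]$. Therefore
$$E(f-x_{12})^2=q^{-1}+Ef^2-2E[f\Psi]\ge q^{-1}-E\Psi^2 .$$
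Given $z$, the $\psi_e$ are independent and centered. Hence $E\Psi^2\le\sum_{|\alpha|\le D}c_\alpha^2\chi^{|\alpha|}$.

We have $c_\emptyset=1/q$. Two graphs with at most one common vertex give independent families of variables $x_e$, and a joint cumulant vanishes if its variables split into two independent families. So for nonempty $\alpha$ we have $c_\alpha=0$ unless $\alpha$ is connected and contains the vertices $1$ and $2$.

Let such an $\alpha$ have $j$ vertices and $h\le D$ edges. For any edge set $\gamma$ we have $Ex^\gamma=q^{-\operatorname{rank}\gamma}$, where the rank is the size of a spanning forest. Rank is subadditive, so each product of moments in the expansion of $c_\alpha$ is at most $q^{1-j}$. The absolute values of the coefficients sum to the number of cyclically ordered partitions of $h+1$ elements, which is at most $(h+1)^h$. Thus $|c_\alpha|\le(D+1)^hq^{1-j}$.

There are at most $m^{j-2}(D+1)^{2h}$ such graphs, and $h\ge j-1$. Consequently
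$$E\Psi^2\le q^{-2}+\sum_{j\ge2}m^{j-2}q^{2-2j}\sum_{h\ge j-1}\chi'^h\le q^{-2}(1+4\chi')\le3q^{-2}. \qquad\square$$

**Proof of Theorem 1.3.** Put $\chi=9p\lambda^2$ and $L'=4n\chi'=36(D+1)^4L$, and take the law $\rho_1$. Condition on the set of special items, their relative positions, the other labels, and all outcomes involving other items. The cube indices remain independent and uniform, and the degree of an estimator does not increase.

With probability $2^{-d}(q\mu)^2$, items $1$ and $2$ are special and $u_1\ge u_2$. In that case $M_{12}=x_{12}$. Independently, with probability at least $1/2$, the number $m$ of further special items is at most $2nq\mu$. Then $m\chi'\le L'q\mu/2\le q^2/2$ by (10). By (9) and Lemma 2.8,
$$E(A_{12}-M_{12})^2\ge2^{-d-1}(q\mu)^2\cdot\frac1{2q}\ge c_d\,r_d(\kappa,L').$$
The same holds for every pair. Finally, $r_d(\kappa,L')\ge(L/L')\,r_d(\kappa,L)$. □

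**Proof of Theorem 1.4.** Let $\eta=\min(\varepsilon/2,1/6)$ and $L'=n^{1+\eta}$, with $n$ large. Apply Lemma 2.7, with $\kappa=n$ in case (a).

Modify $\rho_1$ as follows. The first $q/2$ cubes, called *full*, are unchanged. In the others, called *flat*, the coordinates $u^1,\dots,u^{d-1}$ of the relative position are independent and uniform, and
$$u^d=1-\frac{u^1+\dots+u^{d-1}}{d-1}.$$
Call the resulting law $\rho_2$. An item in a flat cube is incomparable with all other special items.

In case (b), $\rho_2$ satisfies (2). Indeed, a dyadic box of volume at least $\delta^d$ has a side of length at least $\delta$. In each cube that it meets, it therefore restricts at most $d-1$ coordinates. Any $d-1$ coordinates of a relative position have joint density at most $d$. Since $d\mu\le\kappa\delta^d$, we get $\rho_2(Q)\le\kappa|Q|$. Moreover, $\delta^d\le(\kappa L')^{-d/(2d-1)}$ for large $n$, and $L'\ge L$.

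Suppose that an algorithm contradicts the theorem. By (10), its risk under $\rho_2$ is $o(q\mu^2)$. After rounding, we may assume that its output is a $0$–$1$ matrix. Put
$$b=n\mu,\qquad m=\lceil2qb\rceil,\qquad\theta=\frac1{q/2+1}.$$
By (10), $c_dn^{1/6}\le b\le qn^{-\eta}$. Also $m\le2n$, since $q\mu\le1$. Hence $n$ is polynomial in $m$, and $\theta\le m^{-1/2-\eta/3}$ for large $n$. We construct a test for $G(m,\frac12,\theta)$.

*Simulation.* Let the *pool* consist of the items in the first full cube or in a flat cube. Sample which items belong to the pool, and sample the labels of all other items. With probability tending to one the pool has at most $m$ items; otherwise reject. Identify the pool items with the first vertices of the input graph, and give each an independent uniform $u_i$.

The relation of any pair not contained in the pool is now known, so its outcome can be simulated. For a pair in the pool, let $r$ be the relation of $u_i$ to $u_j$, and let $P_0$ be the law of the outcome of an incomparable pair. Draw the outcome from $P_r$ if the edge is present, and from $2P_0-P_r$ otherwise. The latter is a probability law because $\lambda\le1/4$.

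Under $G(m,\frac12,\theta)$, pairs inside the clique receive the law $P_r$, and the other pool pairs receive $P_0$. This is exactly the model with law $\rho_2$, in which the clique vertices of the pool are the items of the first cube.

*The test.* Run the algorithm, stopping it at its polynomial time bound. For each $i$ let $C_i$ be the set of pool items $j\ne i$ with $A_{ij}=1$. Accept if some $C_i$ has at least $2^{-d-2}b$ vertices and edge density at least $3/4$ in the input graph.

Since $b/\log m\to\infty$, Hoeffding's inequality and a union bound show that, with probability tending to one, $G(m,\frac12)$ has no such set of vertices. So the test rejects in the null case.

Now consider the planted case. Permuting the full cubes preserves both the law of the labels and the matrix $M$. So the expected number of wrong entries in the rows belonging to the first cube is at most $(2/q)n^2E\mathcal R=o(b^2)$.

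With probability tending to one, that cube contains at least $2^{-d-1}b$ items with $u_i\in[\frac12,1)^d$, and at least $2^{-d-1}b$ items with $u_i\in[0,\frac12)^d$. By Markov's inequality, with probability tending to one some item $i$ of the first kind has $o(b)$ wrong entries in its row. Its set $C_i$ then contains at least $(2^{-d-1}-o(1))b$ clique vertices and $o(b)$ other vertices, and the test accepts. This contradicts the conjecture. □
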